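# Arcsinh Importance Weights Attain the Optimal Error Exponent for MMD Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a generative network on biased data requires estimating the maximum mean discrepancy (MMD) to a target that is seen only through importance weights. Diesendruck et al. proved exponential concentration for such estimates when the weights are bounded or square integrable. We determine the best possible exponent. Passing each weight through the inverse hyperbolic sine gives a finite-sample McDiarmid-type inequality. It holds for every bounded discriminator class and all generators at once, and needs no moment beyond the mean. Its exponent is minimax optimal for every bounded kernel, every weight distribution and every error level. We also find the best leading constant for the squared MMD under a second moment bound. Finally, we show that an unknown normalizing constant, or the absence of tuning, costs a factor of two in the error, and that this factor is sharp.

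## 1 Introduction

A generative network is trained by minimizing an estimated distance between its output distribution $Q$ and a target $P$. When the data come from a modified distribution $MP$, Diesendruck et al. [1] correct the estimate with the weights $w=1/M(X)$. They prove two bounds on the probability of an error $t$ in the squared MMD, given $m$ samples from each distribution and a kernel bounded by $K$. If $w\le W$, their weighted U-statistic has upper tail at most
$$\exp\big(-2t^2\lfloor m/2\rfloor/(K^2(W+1)^4)\big).$$
If only $\mathbb Ew^2\le W$, their median of means has an exponent of order $mt^2/(K^2W^2)$.

General robust mean estimators improve the order of these exponents in $W$. They lose constants, however, and do not say what is achievable for a given weight distribution. In this paper we answer that question by replacing each weight $w$ with a multiple of $\operatorname{asinh}(\lambda w)$.

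We make three contributions. 1) We prove a uniform deviation inequality for the transformed sample and show that no estimator of the MMD has a better exponent (Theorems 1 and 4). Under $\mathbb Ew^2\le W$, the normalized error exceeds the mean error of ordinary importance sampling by $s$ with probability at most
$$\Big(1-\frac{1-\sqrt{1-s^2}}{W}\Big)^n,$$
where $n$ is the sample size. The stronger assumption $w\le W$ does not improve this exponent. 2) For the two-sample squared MMD studied in [1], we find the best leading constant under $\mathbb Ew^2\le W$ (Theorems 2 and 5). For nonnegative kernels, the factor $(W+1)^4$ above becomes $(W+1)^2$ when $W\le3$, and $8(W-1)$ when $W\ge3$. 3) We give a self-normalized version and a tuning-free version. Each loses a factor of two, which cannot be reduced uniformly in $W$ (Theorems 3 and 6).

### 1.1 Related Work

**Robust mean embeddings:** The MONK estimator of Lerasle et al. [3] has deviation term $24\sqrt{2(\|\Sigma_P\|+\|\Sigma_Q\|)\log(1/\delta)/n}$ at confidence $1-\delta$, where $\Sigma_P,\Sigma_Q$ are the feature covariances. Applied to weighted features, it already gives the correct order $\sqrt{KW\log(1/\delta)/n}$. Related bounds appear in [4,5,6]. These bounds adapt to the covariance, whereas ours are worst-case given the weights. They do not give the optimal exponent. Minimax rates for unweighted MMD estimation are in [7,8].

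**Exact exponents for scalar means:** Logarithmic influence functions are due to Catoni [9]. Juditsky and Nemirovski [10] build estimators of linear functionals from the Hellinger affinity of a hardest pair. Van Parys and Zwart [11] show that this affinity gives the exact exponent for a scalar mean over symmetric moment classes. For one fixed test function, our Chernoff calculation is an instance of the same principle. The new step is to keep the exponent unchanged under a supremum over an arbitrary bounded class.

**Transformed importance weights:** Earlier transformations include truncation [12], power means [13] and logarithmic smoothing [14]. Block and Shetty [15] determine, up to constants and without a second moment, the sample size needed to estimate a normalizing constant. Bottou et al. [16] use $\mathbb Ew=1$ to control the bias of clipping, an idea that underlies Theorem 3. The factor two is familiar from mean square bounds for self-normalized sampling [17]. Devroye et al. [18] study the obstacles to estimation without tuning.

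**Uniform deviation inequalities:** Uniform bounds for unbounded weights go back to Cortes et al. [19]. Eshima et al. [20] give a one-sided McDiarmid-type inequality for heavy tails. Our main lemma modifies McDiarmid's martingale argument [21], and resembles in form Vitale's inequality for Gaussian suprema [22].

## 2 Problem Formulation and Technical Approach

**The problem:** We observe independent copies $(X_i,w_i)_{i\le n}$ of a pair $(X,w)$ with $X\in\mathcal X$, $w\ge0$ and $\mathbb Ew=1$. The target is $P(B)=\mathbb E[w\mathbf 1_B(X)]$. We wish to estimate its distance from a generator distribution $Q$.

**Our approach:** We transform the weights once, without reference to the kernel or the generator, and bound the distance from the resulting weighted sample to $P$.

*Remark 1 (Weights as labels).* The model includes $X\sim MP$ with $w=1/M(X)$. It also allows the weight to depend on a covariate, such as the date of a photograph in the experiments of [1]. Our lower bounds use this freedom. They can equally be read on $\mathcal X\times[0,\infty)$, where the weight is a known function of the data point and the kernel ignores the last coordinate.

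### 2.1 Discriminator Classes and Maximum Mean Discrepancy

A *discriminator class* is a class $\mathcal G=-\mathcal G$ of measurable functions $\mathcal X\to[-1,1]$. For measurability, we assume that its members are pointwise limits of sequences from one countable subclass. For a finite signed measure $\nu$, put
$$\|\nu\|=\sup_{g\in\mathcal G}\int g\,d\nu,\qquad d=d(P,Q)=\|P-Q\|\in[0,2].$$
The class has *full range* if $\sup_{x,x'}\|\delta_x-\delta_{x'}\|=2$.

Let $k$ be a bounded measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. Recall that $\mathrm{MMD}(P,Q)=\sup_{\|f\|_{\mathcal H}\le1}\int f\,d(P-Q)$ [2]. Set
$$K=\sup_xk(x,x),\qquad R=\tfrac12\sup_{x,x'}\|\phi(x)-\phi(x')\|_{\mathcal H},$$
and assume $R>0$. Then $R^2\le K$, and $R^2\le K/2$ if $k\ge0$. We use two *kernel classes*.

- $\mathcal G_K=\{f/\sqrt K:\|f\|_{\mathcal H}\le1\}$. Here $\mathrm{MMD}=\sqrt K\,d$, and the norm has the closed form $\|\sum_ic_i\delta_{x_i}\|^2=K^{-1}\sum_{i,j}c_ic_jk(x_i,x_j)$. This class has full range when $R^2=K$.
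- $\mathcal G_R=\{g=f/R+c:\|f\|_{\mathcal H}\le1,\ c\in\mathbb R,\ |g|\le1\}$. Each $f$ in the unit ball has oscillation at most $2R$, so $\mathrm{MMD}=R\,d$. This class always has full range and contains the constant $1$. For measures of nonzero total mass, evaluating its norm is a convex optimization problem.

In both classes $g(x)=\langle v_g,\psi(x)\rangle$ in a Hilbert space, with $\|v_g\|\le1$ and $\|\psi(x)\|\le\gamma$. For $\mathcal G_K$ we take $\gamma=1$. For $\mathcal G_R$ we take $\gamma=3$, fixing a point $x_0$ and setting
$$\psi(x)=\Big(\sqrt{3/2}\,\frac{\phi(x)-\phi(x_0)}R,\ \sqrt3\Big),\qquad v_g=\Big(\sqrt{2/3}\,f,\ \frac{g(x_0)}{\sqrt3}\Big).$$
Variances add in a Hilbert space. Hence, for independent pairs $(c_i,X_i)$ with real square integrable $c_i$,
$$\mathbb E\Big\|\sum_i\big(c_i\delta_{X_i}-\mathbb E[c_i\delta_{X_i}]\big)\Big\|\le\gamma\Big(\sum_i\mathbb Ec_i^2\Big)^{1/2}.\tag{1}$$

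### 2.2 Arcsinh Weighted Estimator for Known $M$

For $\lambda>0$ and $s\in(0,1)$, define
$$A(\lambda)=\mathbb E\sqrt{1+\lambda^2w^2},\qquad \rho(s)=\min_{\lambda>0}\{A(\lambda)-\lambda s\}.$$
The derivative $A'(\lambda)=\mathbb E[w\tanh(\operatorname{asinh}\lambda w)]$ increases continuously and strictly from $0$ to $1$. The minimizer $\lambda_s$ is therefore unique, and $a=\operatorname{asinh}(\lambda_sw)$ satisfies
$$\mathbb E[w\tanh a]=s,\qquad \rho(s)=\mathbb E[1/\cosh a]\in(0,1).\tag{2}$$
For the weight that equals $W$ with probability $1/W$ and $0$ otherwise, $\lambda_s$ and $\rho(s)$ are
$$\lambda_W(s)=\frac{s}{W\sqrt{1-s^2}},\qquad \rho_W(s)=1-\frac{1-\sqrt{1-s^2}}W\le 1-\frac{s^2}{2W}.\tag{3}$$

Our estimator of $P$, and the mean error of ordinary importance sampling, are
$$\widehat P_{\lambda,\kappa}=\frac1{n\kappa}\sum_{i=1}^n\operatorname{asinh}(\lambda w_i)\,\delta_{X_i},\qquad \mathcal E_n=\mathbb E\Big\|\frac1n\sum_{i=1}^nw_i\delta_{X_i}-P\Big\|.$$
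Call $(\lambda,\rho)\in(0,\infty)\times(0,1]$ *admissible for $s$* if $A(\lambda)\le\rho+\lambda s$.

**Theorem 1.** *Let $\mathcal G$ be any discriminator class, $n\ge1$ and $s\in(0,1)$. If $(\lambda,\rho)$ is admissible for $s$ and $\kappa=\lambda/\rho$, then*
$$\Pr\big(\|\widehat P_{\lambda,\kappa}-P\|\ge\mathcal E_n+s\big)\le\rho^n.$$
*The pair $(\lambda_s,\rho(s))$ is always admissible, and $(\lambda_W(s),\rho_W(s))$ is admissible whenever $\mathbb Ew^2\le W$. For a kernel class, $\mathcal E_n\le\gamma\sqrt{\mathbb Ew^2/n}$, and without any moment assumption*
$$\mathcal E_n\le\inf_{\ell>0}\frac{5\gamma}{\ell}\Big(A(\ell)-1+\frac1{40n}\Big)\longrightarrow0.\tag{4}$$

The proof is in Appendix A. By the triangle inequality, on a single event of probability at least $1-\rho^n$,
$$\big|\,\|\widehat P_{\lambda,\kappa}-Q\|-d(P,Q)\big|<\mathcal E_n+s\qquad\text{for every }Q.$$
The generator may therefore be fitted to the same data. Adversarially learned kernels are covered by taking $\mathcal G$ to be a union of kernel classes, which changes only $\mathcal E_n$.

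Under $\mathbb Ew^2\le W$, the failure probability is at most $\exp(-ns^2/(2W))$. This is McDiarmid's tail bound for $n/W$ direct samples from $P$, with the same constant. The hypothesis $w\le W$ is a special case, since it gives $\mathbb Ew^2\le W\,\mathbb Ew=W$.

### 2.3 Estimating the Squared MMD from Two Samples

We now turn to the setting of the theorems in [1]. There are $m$ weighted observations and $m$ independent draws $Y_j\sim Q$, and error is measured on the squared scale. Given $W\ge1$, put
$$d_*=\min\{\sqrt{W+1},\,2\},\qquad v_*=W+1-d_*^2/2,$$
$$\sigma_W^2=4d_*^2v_*=\begin{cases}2(W+1)^2,&W\le3,\\16(W-1),&W\ge3.\end{cases}$$
For $t>0$, take $\lambda=t/(2d_*v_*)$ and define
$$\tilde d=\frac1{m\lambda}\Big\|\sum_{i=1}^m\operatorname{asinh}(\lambda w_i)\delta_{X_i}-\operatorname{asinh}(\lambda)\sum_{j=1}^m\delta_{Y_j}\Big\|,\qquad\hat d=\min\{\tilde d,2\}.$$

**Theorem 2.** *Let $\mathcal G$ be a kernel class and suppose $\mathbb Ew^2\le W$. For all $m\ge1$ and $t>0$,*
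$$\Pr\Big(|\hat d^{\,2}-d^2|>t+2t^2+4\gamma\sqrt{\tfrac{W+1}m}\Big)\le2\exp\Big(-\frac{mt^2}{2\sigma_W^2}\Big).$$

The proof is in Appendix B. With $\mathcal G_R$, the estimator $R^2\hat d^{\,2}$ of $\mathrm{MMD}^2$ has leading exponent $mt^2/(2R^4\sigma_W^2)$ at error $t$, for small $t$ and large $m$. Substituting $R^2\le K/2$ gives the comparison stated in the introduction. With $\mathcal G_K$, the estimator is a truncated weighted V-statistic, and $K^2$ replaces $R^4$.

### 2.4 Self-normalized and Tuning-free Weights

Suppose first that we see only $u_i=w_i/Z$, with $Z>0$ unknown. Given $\kappa>0$, solve $\sum_i\operatorname{asinh}(\hat\lambda u_i)=n\kappa$ for $\hat\lambda$, and set
$$\widehat P^{\,\rm SN}_\kappa=\frac1{n\kappa}\sum_i\operatorname{asinh}(\hat\lambda u_i)\delta_{X_i}.$$

Suppose instead that we see the $w_i$ but wish to choose no parameters. If $\sum_iw_i>n$, let $\hat\lambda$ be the positive solution of $\sum_i\operatorname{asinh}(\hat\lambda w_i)=n\hat\lambda$, and set $\widehat P^{\,\rm TF}=\widehat P_{\hat\lambda,\hat\lambda}$. Otherwise set $\widehat P^{\,\rm TF}=\sum_iw_i\delta_{X_i}/\sum_iw_i$. If all weights vanish, both estimators use equal weights.

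**Theorem 3.** *Suppose $1\in\mathcal G$, and let $n\ge1$ and $s\in(0,1)$. If $(\lambda,\rho)$ is admissible for $s$ and $\kappa=\lambda/\rho$, then*
$$\Pr\big(\|\widehat P^{\,\rm SN}_\kappa-P\|\ge2(\mathcal E_n+s)\big)\le\rho^n.$$
*For every weight distribution and every $s\in(0,1)$,*
$$\Pr\big(\|\widehat P^{\,\rm TF}-P\|\ge2(\mathcal E_n+s)\big)\le e^{-n(1-\rho(s))}.$$

The proof is in Appendix C. Both estimators are probability measures. With $\mathcal G_R$, they therefore enter the usual closed-form expression for the MMD. Under $\mathbb Ew^2\le W$, both bounds are at most $\exp(-ns^2/(2W))$, provided $\kappa$ is taken from (3).

## 3 Evaluation

We evaluate the estimators against lower bounds that hold for all procedures, including randomized ones.

### 3.1 Can Any Estimator Have a Better Exponent?

It cannot, even if it knows both $Q$ and the distribution of the weights.

**Theorem 4.** *Let $\mathcal G$ have full range. Fix a weight distribution, numbers $0<r<s<1$ and an even $n$, and write $\rho=\rho(s)$. There are a distribution $Q$ and two laws of $(X,w)$, both with this weight distribution, such that every estimator $\hat d$ satisfies*
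$$\Pr(|\hat d-d|>r)\ge\frac{\rho^n}{4\pi\sqrt{1+2n(1-\rho)/\rho}}$$
*under at least one of the two laws.*

Let $p_n(t)$ be the minimax probability of estimating $\mathrm{MMD}(P,Q)$ with error greater than $t$. The estimator is given $Q$, and the worst case is over $Q$ and the laws of $(X,w)$ in a stated model.

**Corollary 1.** *Let $k$ be any kernel as in Section 2.1, and let $0<t<R$. In the model with a prescribed weight distribution,*
$$\lim_{n\to\infty}p_n(t)^{1/n}=\rho(t/R).$$
*In each of the models $\{w\le W\}$ and $\{\mathbb Ew^2\le W\}$, the limit is $\rho_W(t/R)$.*

Both statements are proved in Appendix D.

### 3.2 Is the Constant for the Squared MMD the Best Possible?

It is. Let $p^{(2)}_m(t)$ be the minimax probability of estimating $d^2$ with error greater than $t$ from the two samples of Section 2.3. The worst case is over all $Q$ and all laws with $\mathbb Ew^2\le W$.

**Theorem 5.** *If $\mathcal G$ has full range, then as $t\downarrow0$,*
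$$\limsup_{m\to\infty}-\frac1m\log p^{(2)}_m(t)\le(1+o(1))\frac{t^2}{2\sigma_W^2}.$$

### 3.3 Is the Factor Two Necessary?

Consider the following guarantee, required for every $Q$ and every finitely supported law with $\mathbb Ew^2\le W$:
$$\limsup_{n\to\infty}\frac1n\log\Pr(|\hat d_n-d|>Cs)\le-\frac{s^2}{2W}.\tag{5}$$
Theorem 1 achieves (5) for every $C>1$, and Theorem 3 achieves it for every $C>2$.

**Theorem 6.** *Let $\mathcal G$ have full range, $W>1$ and $0<C<2\sqrt{1-1/W}$. For all sufficiently small $s$, (5) fails for every sequence of estimators that either*

1. *sees the weights only up to an unknown constant, or*
2. *is consistent for every $Q$ and every finitely supported law of $(X,w)$.*

*This holds even if the estimators depend on $s$ and $W$.*

An estimator satisfying the tuning-free bound of Theorem 3, with any constant in place of $2$, is consistent in this sense. Letting $W\to\infty$ shows that neither factor two in Theorem 3 can be lowered. Theorems 5 and 6 are proved in Appendix E.

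## 4 Conclusions and Future Work

One transformation of the weights attains the optimal error exponent for importance weighted MMD estimation, for every weight distribution. In this sense a second moment bound is exactly as useful as a uniform bound of the same size.

Some questions remain. For the squared MMD with a sampled generator, we have identified the leading constant as $t\downarrow0$, but not the exponent at each fixed $t$. Our estimators are biased, unlike the U-statistic of [1], and we have not studied the effect of this bias on minibatch training.

## Appendix A. Proof of Theorem 1

We first bound an exponential moment of the transformed sample by a first moment of the untransformed sample. We use the following consequence of convexity: for $a=\operatorname{asinh}(\lambda w)$ and $|h|\le1$,
$$e^{ah}\le\cosh a+h\sinh a=\sqrt{1+\lambda^2w^2}+\lambda wh.\tag{6}$$

**Lemma 1.** *Let $(X_i,w_i)_{i\le N}$ be independent, with $w_i\ge0$ and $\mathbb Ew_i=1$. Let $U_i=\pm\delta_{X_i}$, with deterministic signs. Suppose that $\lambda,q>0$ and $\beta_1,\dots,\beta_N$ satisfy*
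$$\log\Big(\mathbb E\sqrt{1+\lambda^2w_i^2}+\lambda y\Big)\le\beta_i+q\lambda y\qquad\text{for all }|y|\le1.\tag{7}$$
*If $q\ge1$, put $\xi_i=q$. If $q<1$, let the $\xi_i$ be independent Bernoulli$(q)$ variables, independent of the data. Then for every finite signed measure $\nu$,*
$$\log\mathbb E\exp\Big\|\nu+\sum_i\operatorname{asinh}(\lambda w_i)U_i\Big\|\le\sum_i\beta_i+\mathbb E\Big\|\nu+\lambda\sum_i\xi_iw_iU_i\Big\|.$$

*Proof.* Write $a_i=\operatorname{asinh}(\lambda w_i)$. For a deterministic signed measure $\mu$, define
$$\Phi_i(\mu)=\mathbb E\Big\|\mu+\lambda\sum_{j>i}\xi_jw_jU_j\Big\|,\qquad0\le i\le N.$$
Each $\Phi_i$ is finite, convex and $1$-Lipschitz for $\|\cdot\|$. Fix $i\ge1$ and $\mu$, and put
$$h=\frac{\Phi_i(\mu+a_iU_i)-\Phi_i(\mu)}{a_i},$$
with $h=0$ if $w_i=0$. Then $h$ is a function of $(X_i,w_i)$ with $|h|\le1$, so $|\mathbb E[w_ih]|\le1$. By (6), (7) and $\mathbb E\xi_i=q$,
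$$\begin{aligned}\log\mathbb Ee^{\Phi_i(\mu+a_iU_i)}&\le\Phi_i(\mu)+\log\Big(\mathbb E\sqrt{1+\lambda^2w_i^2}+\lambda\mathbb E[w_ih]\Big)\\&\le\beta_i+\mathbb E\big[\Phi_i(\mu)+\lambda\xi_iw_ih\big].\end{aligned}$$

If $w_i>0$, the line $b\mapsto\Phi_i(\mu)+bh$ meets the convex function $b\mapsto\Phi_i(\mu+bU_i)$ at $0$ and at $a_i$. It therefore lies below that function outside $(0,a_i)$. The value $b=\lambda\xi_iw_i$ lies outside this interval, because it is either $0$ or at least $\lambda w_i\ge a_i$. Hence
$$\Phi_i(\mu)+\lambda\xi_iw_ih\le\Phi_i(\mu+\lambda\xi_iw_iU_i),$$
which also holds trivially if $w_i=0$. Taking expectations, we obtain
$$\mathbb Ee^{\Phi_i(\mu+a_iU_i)}\le e^{\beta_i+\Phi_{i-1}(\mu)}.$$

Now let $S_i=\nu+\sum_{j\le i}a_jU_j$. Conditioning on the first $i-1$ pairs gives $\mathbb Ee^{\Phi_i(S_i)}\le e^{\beta_i}\mathbb Ee^{\Phi_{i-1}(S_{i-1})}$. Iterating from $i=N$ down to $i=1$ proves the lemma. ∎

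*Proof of Theorem 1.* Admissibility gives, for $|y|\le1$,
$$\log(A(\lambda)+\lambda y)\le\log\big(\rho+\lambda(s+y)\big)\le\log\rho+\kappa s+\kappa y.$$
Thus (7) holds with $q=1/\rho\ge1$ and $\beta_i=\log\rho+\kappa s$. Lemma 1 with $\nu=-n\kappa P$ yields
$$\mathbb E\exp\big(n\kappa\|\widehat P_{\lambda,\kappa}-P\|\big)\le\rho^ne^{n\kappa(\mathcal E_n+s)}.$$
Markov's inequality gives the tail bound.

The pair $(\lambda_s,\rho(s))$ is admissible by definition. Suppose next that $\mathbb Ew^2\le W$. The function
$$\chi(x)=\frac{\sqrt{1+\lambda^2x^2}-1}x=\lambda\int_0^1\frac{\lambda xu}{\sqrt{1+(\lambda xu)^2}}\,du$$
is increasing and concave on $[0,\infty)$, since $z/\sqrt{1+z^2}$ is. Jensen's inequality under the probability measure with density $w$ gives
$$A(\lambda)-1=\mathbb E[w\chi(w)]\le\chi(\mathbb Ew^2)\le\chi(W).$$
At $\lambda=\lambda_W(s)$ we have $1+\chi(W)=\rho_W(s)+\lambda s$, so the pair in (3) is admissible.

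Finally, let $\mathcal G$ be a kernel class. The bound $\mathcal E_n\le\gamma\sqrt{\mathbb Ew^2/n}$ follows from (1). For (4), split each weight according to whether $\ell w\le1$. Apply (1) to the small weights and the triangle inequality to the large ones. Since $\sqrt{b/n}\le2\ell b+1/(8n\ell)$ for $b\ge0$,
$$\begin{aligned}\mathcal E_n&\le\gamma\sqrt{\mathbb E[w^2;\ell w\le1]/n}+2\,\mathbb E[w;\ell w>1]\\&\le\frac\gamma\ell\Big(2\,\mathbb E\min\{\ell w,\ell^2w^2\}+\frac1{8n}\Big).\end{aligned}$$
The inequality in (4) follows from $\min\{z,z^2\}\le\frac52(\sqrt{1+z^2}-1)$ for $z\ge0$. The bound tends to zero because $(A(\ell)-1)/\ell\to0$ as $\ell\downarrow0$. ∎

## Appendix B. Proof of Theorem 2

The error is at most $4$, so we may assume $t\le2$. Put
$$V=W+1,\qquad v(z)=V-z^2/2,\qquad r=\lambda v_*=\frac t{2d_*},\qquad q=1-\frac r{d_*}.$$
We have $d_*\ge\sqrt2$ and $v_*\ge V/2\ge1$. Hence $r^2\le t^2/8$, $\lambda\le1$ and $q\in(0,1)$. Also $\lambda r/2=t^2/(2\sigma_W^2)$.

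*Two elementary bounds.* For $b\ge1$ and $|y|\le1$,
$$\log(1+\lambda y+\lambda^2b/2)\le\lambda y+\tfrac12\lambda^2(b-y^2)+\tfrac32\lambda^3b.\tag{8}$$
To see this, put $u=\lambda y$. Taylor's theorem gives $e^{-u}(1+u+u^2/2)\le1+e^\lambda\lambda^3/6$, so
$$e^{-u}(1+u+\lambda^2b/2)\le1+e^\lambda\big(\lambda^3/6+\lambda^2(b-y^2)/2\big).$$
Now (8) follows from $e^\lambda\le1+2\lambda\le3$ and $\log(1+x)\le x$.

Second, for $|z|\le2$,
$$v(z)\le v_*(3-2z/d_*).\tag{9}$$
Indeed, the right side minus the left is $(z-d_*)^2/2$ if $V\le4$, and $(2-z)(V-3-z/2)$ if $V\ge4$.

For $\theta,\eta\in[-1,1]$, let $z=\theta+\eta$ and
$$F(\theta,\eta)=\log(1+\lambda\theta+\lambda^2W/2)+\log(1+\lambda\eta+\lambda^2/2).$$
By (8), $\theta^2+\eta^2\ge z^2/2$ and $\frac32\lambda^2V\le3r^2$,
$$F(\theta,\eta)\le\lambda z+\tfrac12\lambda^2v(z)+3\lambda r^2.\tag{10}$$

*Upper tail.* Apply Lemma 1 with $\nu=0$ to all $2m$ observations, giving each $Y_j$ weight $1$ and a negative sign. Let $\beta_X,\beta_Y$ be the smallest constants satisfying (7) for the two samples. By $\sqrt{1+x}\le1+x/2$, (9) and (10),
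$$\beta_X+\beta_Y\le\max_{\theta,\eta}\{F(\theta,\eta)-q\lambda(\theta+\eta)\}\le\lambda\big(\tfrac32r+3r^2\big).$$
The random measure $\sum_i\xi_iw_iU_i$ has mean $mq(P-Q)$. By (1), its expected norm is at most $m(qd+\Delta)$, where $\Delta=\gamma\sqrt{V/m}$. Therefore
$$\log\mathbb Ee^{m\lambda(\tilde d-d)}\le m\lambda\big(\tfrac32r-rd/d_*+3r^2+\Delta\big).\tag{11}$$

*Lower tail.* For each $g\in\mathcal G$, bound the norm in $\tilde d$ from below by its value at $g$. Independence and (6) give $\log\mathbb Ee^{-m\lambda\tilde d}\le mF(-\int g\,dP,\int g\,dQ)$. Apply (10) and let $\int g\,d(P-Q)\to d$. Since $v$ is even, (9) at $z=d$ gives
$$\log\mathbb Ee^{m\lambda(d-\tilde d)}\le m\lambda\big(\tfrac32r-rd/d_*+3r^2\big).\tag{12}$$

*Conclusion.* Let $b=r(2-d/d_*)\in[0,2r]$. By (11), (12) and Markov's inequality, with probability at least $1-2e^{-m\lambda r/2}$,
$$|\hat d-d|\le|\tilde d-d|\le b+3r^2+\Delta.$$
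On this event, choose $d'$ between $d$ and $\hat d$ with $|d'-d|\le b$ and $|\hat d-d'|\le3r^2+\Delta$. All three numbers lie in $[0,2]$, and $2db\le2rd_*=t$. Hence
$$|\hat d^{\,2}-d^2|\le2db+b^2+4(3r^2+\Delta)\le t+16r^2+4\Delta\le t+2t^2+4\Delta.\qquad∎$$

## Appendix C. Proof of Theorem 3

Suppose that a probability measure $\mu$ and a finite measure $\nu$ are *comparable*, meaning that $\mu\ge\nu$ or $\mu\le\nu$. Since $\pm1\in\mathcal G$,
$$\|\mu-\nu\|\le|1-\nu(\mathcal X)|=|(P-\nu)(\mathcal X)|\le\|\nu-P\|.$$
It follows that
$$\|\mu-P\|\le2\|\nu-P\|.\tag{13}$$
If all weights vanish, every $\widehat P_{\lambda,\kappa}$ is zero and is comparable with any probability measure. We may therefore assume that some weight is positive when checking comparability.

For fixed $\kappa$, the measures $\widehat P_{\lambda,\kappa}$ increase with $\lambda$. The measure $\widehat P^{\,\rm SN}_\kappa=\widehat P_{\hat\lambda/Z,\kappa}$ belongs to this family, so it is comparable with $\widehat P_{\lambda,\kappa}$. The first claim follows from (13) and Theorem 1.

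The measures $\widehat P_{\lambda,\lambda}$ decrease with $\lambda$ and lie below $n^{-1}\sum_iw_i\delta_{X_i}$. The measure $\widehat P^{\,\rm TF}$ either belongs to this family or lies above all its members. So (13) applies with $\nu=\widehat P_{\lambda,\lambda}$ for every $\lambda>0$. Condition (7) holds with $q=1$ and $\beta_i=A(\lambda)-1$. Lemma 1 and Markov's inequality then give
$$\Pr\big(\|\widehat P_{\lambda,\lambda}-P\|\ge\mathcal E_n+s\big)\le e^{n(A(\lambda)-1-\lambda s)}.$$
Taking $\lambda=\lambda_s$ proves the second claim. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

All our lower bounds use two points $x_+,x_-$ with $\|\delta_{x_+}-\delta_{x_-}\|=2c$. Full range allows $c$ to be taken arbitrarily close to $1$. For distributions supported on these points, $d(P,Q)=2c\,|P(x_+)-Q(x_+)|$.

*Proof of Theorem 4.* Choose the points so that $cs>r$, and let $Q=\delta_{x_-}$. Draw $w$ from the given distribution, and put $a=\operatorname{asinh}(\lambda_sw)$. Let $X=x_\zeta$, where under the two laws the sign $\zeta$ has conditional probabilities
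$$\Pr\nolimits_\pm(\zeta\mid w)=\frac{e^{\pm\zeta a}}{2\cosh a}.$$
By (2), $\mathbb E_\pm[w\zeta]=\pm s$, so $d=c(1\pm s)$. These values are more than $2r$ apart, and the two failure events therefore cover the sample space. The sum of their probabilities is at least the integral of the smaller of the two sample densities. By (2), that integral is
$$\rho^n\,\mathbb E_*e^{-|S|},\qquad S=\sum_i\zeta_ia_i.$$
Under $\mathbb E_*$, the weights are independent with density $1/(\rho\cosh a)$ relative to the given distribution, and the signs are uniform and independent of each other and of the weights.

Since $a^2\le2(\cosh a-1)$,
$$v:=\mathbb E_*S^2=\frac n\rho\,\mathbb E\frac{a^2}{\cosh a}\le\frac{2n(1-\rho)}\rho.$$
As $n$ is even, $\mathbb E_*\cos(uS)=(\mathbb E_*\cos ua)^n\ge0$ for all $u$. For $|u|\le(1+v)^{-1/2}$, this expectation is at least $1-u^2v/2\ge1/2$. Therefore
$$\mathbb E_*e^{-|S|}=\int_{\mathbb R}\frac{\mathbb E_*\cos(uS)}{\pi(1+u^2)}\,du\ge\frac1{2\pi\sqrt{1+v}}.$$
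One of the two failure probabilities is at least half their sum. ∎

*Proof of Corollary 1.* Use $\mathcal G_R$. By Theorem 1, $\mathcal E_n\to0$ uniformly over each model. For a prescribed weight distribution and $s<t/R$, it follows that $p_n(t)\le\rho(s)^n$ for large $n$. For $t/R<s<1$, Theorem 4 gives $\liminf p_n(t)^{1/n}\ge\rho(s)$; odd $n$ are covered because $p_n(t)$ is nonincreasing in $n$. The function $\rho$ is concave, hence continuous on $(0,1)$, and the first claim follows.

For the other two models, the upper bound uses the admissible pair (3). The lower bound uses the weight distribution on $\{0,W\}$, which belongs to both models. ∎

## Appendix E. Proofs of Theorems 5 and 6

We begin with a standard change of measure.

**Lemma 2.** *Let $\mu\ll\mu'$ be laws on a finite set. An event that has probability at least $1/2$ under $n$ samples from $\mu$ has probability at least $\exp(-n\,\mathrm{KL}(\mu\|\mu')-O(\sqrt n))$ under $n$ samples from $\mu'$.*

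*Consequently, suppose that $\mu\ll\mu_\pm$ and that a parameter takes values more than $2r$ apart at $\mu_+$ and $\mu_-$. Then every estimator errs by more than $r$, under one of these two laws, with probability at least $\exp(-n\max_\pm\mathrm{KL}(\mu\|\mu_\pm)-O(\sqrt n))$.*

*Proof.* By Chebyshev's inequality, the log likelihood ratio is at most $n\,\mathrm{KL}(\mu\|\mu')+O(\sqrt n)$ with $\mu$-probability at least $3/4$. Intersect this event with the given one and change measure. For the second claim, the two failure events cover the sample space, so one of them has $\mu$-probability at least $1/2$. ∎

*Proof of Theorem 5.* Fix $\theta\in(0,1)$ and $W'\in(1,W)$; if $W=1$, take $W'=1$. Let
$$(\zeta,w)=\Big(\pm1,\frac{W'\pm\theta}{1\pm\theta}\Big)\quad\text{with probability}\quad\frac{(1\pm\theta)^2}{2(W'\pm\theta)}.$$
These probabilities are at most $(1\pm\theta)/2$. Put any remaining mass at $(1,0)$. Then
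$$\mathbb Ew=1,\qquad\mathbb Ew^2=W',\qquad\mathbb E[w\zeta]=\mathbb E[w^2\zeta]=\theta.$$
Let $\zeta'$ be an independent sign with mean $\theta$, and set $X=x_\zeta$ and $Y=x_{-\zeta'}$. Call the joint law $\mu$.

For small $\epsilon>0$, define $\mu_\pm$ by their densities with respect to $\mu$:
$$\big(1\pm\epsilon(w\zeta-\theta)\big)\big(1\pm\epsilon(\zeta'-\theta)\big).$$
Both laws have $\mathbb Ew=1$, since $\mathbb E[w(w\zeta-\theta)]=0$. Both have $\mathbb Ew^2\le W$ for small $\epsilon$; when $W=1$ this holds because $w\equiv1$. With $v'=W'+1-2\theta^2$,
$$d_\pm=c(2\theta\pm\epsilon v'),\qquad d_+^2-d_-^2=8c^2\theta\epsilon v',\qquad\mathrm{KL}(\mu\|\mu_\pm)=\tfrac12\epsilon^2v'+O(\epsilon^3).$$
Take $\epsilon=(t+t^2)/(4c^2\theta v')$, so that $d_+^2-d_-^2>2t$. By Lemma 2,
$$\limsup_m-\frac1m\log p^{(2)}_m(t)\le\frac{t^2}{32c^4\theta^2v'}+O(t^3).$$
Divide by $t^2$ and let $t\downarrow0$. Then let $c\to1$, $W'\to W$ and $2\theta\to d_*$. The denominator tends to $8d_*^2v_*=2\sigma_W^2$. ∎

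*Proof of Theorem 6.* Choose $C'>C$, $W'\in(1,W)$ and the points $x_\pm$ so that
$$C'^2W<4c^2(W'-1).\tag{14}$$
Let $Q=\delta_{x_-}$.

*Case 1.* For $B>1$, let $\mu_p$ give the observed pair $(X,u)$ the value $(x_+,B)$ with probability $p$, and $(x_-,1)$ otherwise. The normalized weight is $w=u/\mathbb Eu$, so
$$\mathbb Ew^2\le1+pB^2,\qquad d(p)=\frac{2cpB}{1+p(B-1)}.$$
Let $p_0=(W'-1)/B^2$ and $\tau^2=d'(p_0)^2p_0(1-p_0)$. As $B\to\infty$, we have $\tau^2\to4c^2(W'-1)$. By (14), we may fix $B$ with $\tau^2>C'^2W$.

Take $p_\pm=p_0\pm C's/d'(p_0)$. For small $s$, both laws $\mu_{p_\pm}$ have $\mathbb Ew^2\le W$, and $d(p_+)-d(p_-)>2Cs$. Moreover,
$$\mathrm{KL}(\mu_{p_0}\|\mu_{p_\pm})=\frac{C'^2s^2}{2\tau^2}+O(s^3)<\frac{s^2}{2W}.$$
By Lemma 2, (5) fails under one of these two laws.

*Case 2.* For $b\in(0,1)$ and $B>1$, let $\mu_b$ give $(X,w)$ the value $(x_+,B)$ with probability $b/B$, the value $(x_-,W')$ with probability $(1-b)/W'$, and the value $(x_-,0)$ otherwise. Then
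$$\mathbb Ew=1,\qquad\mathbb Ew^2\le W'+bB,\qquad d=2cb.$$
Take $b=C's/(2c)$ and $b_0=B^{-2}$. As $B\to\infty$, the first atom contributes $(b/B)\log(bB^2)\to0$ to $\mathrm{KL}(\mu_b\|\mu_{b_0})$. This divergence therefore tends to
$$\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1-b}{W'}\big)\Big\|\mathrm{Ber}\big(\tfrac1{W'}\big)\Big)=\frac{C'^2s^2}{8c^2(W'-1)}+O(s^3).$$
By (14), the limit is below $s^2/(2W)$ for small $s$. Fix such an $s$. Then fix $B$ so large that $\mathrm{KL}(\mu_b\|\mu_{b_0})<s^2/(2W)$, $W'+1/B\le W$ and $2c(b-b_0)>Cs$.

By consistency, the event $\{|\hat d_n-2cb_0|>Cs\}$ has probability tending to one under $\mu_b$. The first part of Lemma 2 shows that (5) fails under $\mu_{b_0}$, which satisfies $\mathbb Ew^2\le W$. ∎
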